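\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Len}{Len}

\title{Tracking a moving subspace in small memory:\\ worst-case bounds for the residual and the Grassmann path length}
\author{Claude}
\date{Autonomous unpublished manuscript}

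\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrary stream of $T$ vectors in the unit ball of $\R^n$, with $T$ known in advance. A tracker maintains a $q$-dimensional subspace and is compared with any moving $p$-dimensional subspace chosen in hindsight, $p\le q$. For $0<\varepsilon\le1$, we construct a deterministic tracker whose sum of prediction residuals is at most $(1+\varepsilon)\frac{q+1}{q+1-p}$ times the sum of the residuals of the moving subspace, plus $\Gamma(1+L)$. Here, $L$ is the Grassmann path length of the moving subspace and $\Gamma$ is polynomial in $q$, $1/\varepsilon$ and $\log T$. The path length of the tracker obeys the same bound with leading factor $\varepsilon$. In exact arithmetic, the storage and the work per sample are at most $\Gamma n$. No stochastic model, spectral gap, excitation condition or good starting point is needed.

For deterministic trackers, $q$ of order $p/\varepsilon$ is necessary and sufficient for the leading factor $1+\varepsilon$. For $q=p$ and unit samples, a variant with leading factor $4(p+1)$ moves along a single rank-one geodesic per sample. For unit samples we also give a randomized rank-one tracker with $\mathcal O(np)$ work and storage, whose expected bounds are independent of $T$ but exponential in $p$.
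\end{abstract}

\section{Introduction}
Orthogonal matrix decompositions are often updated in order to follow a subspace that changes over time \cite{Brand,BN,CG}. The individual step is well understood. Zimmermann \cite{Zim} shows that a rank-one modification of an $(n\times p)$-matrix moves its range along a geodesic with rank-one velocity. He obtains the new orthonormal basis and the distance traveled in closed form, at cost $\mathcal O(np)$ for $n\gg p$. The applications that he names, such as subspace tracking and adaptive model reduction, consist of long sequences of these steps. This raises the question of how to choose the steps so that the accumulated error and the accumulated distance stay small.

The usual guarantees assume that the samples are random, or that they regularly excite all directions of the subspace \cite{NV,SPMD,ZB}. Snapshots of a dynamical system need not do either. The contribution of this work is a guarantee for \emph{every} bounded stream, attained by a tracker whose storage is linear in $n$ and polylogarithmic in the length of the stream.

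\subsection{Main result: The tracking inequalities}
A \emph{tracker of dimension $q$} reads $a_1,\dots,a_T\in\R^n$ one at a time and outputs $q$-dimensional subspaces $\cS_0,\dots,\cS_T$, where $\cS_t$ is output before $a_{t+1}$ is read. A \emph{reference} is any sequence $\cV_1,\dots,\cV_T$ of $p$-dimensional subspaces; it may depend on the whole stream. With $d$ denoting the sum of the principal angles, put
\begin{align*}
\Res&=\sum_{t=1}^T\dist(a_t,\cS_{t-1}), & \Len&=\sum_{t=1}^T d(\cS_{t-1},\cS_t),\\
\Res^*&=\sum_{t=1}^T\dist(a_t,\cV_t), & \Len^*&=\sum_{t=2}^T d(\cV_{t-1},\cV_t).
\end{align*}

\begin{theorem}\label{thm:main}
Let $1\le p\le q<n$, $T\ge2$ and $0<\varepsilon\le1$ be given, and put $\kappa=\frac{q+1}{q+1-p}$. There are a deterministic tracker of dimension $q$ and a number $\Gamma\le(2q\log_2(T)/\varepsilon)^{c}$, with $c$ an absolute constant, such that for all samples with $\|a_t\|\le1$ and every reference,
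\begin{align}
\Res&\le(1+\varepsilon)\,\kappa\,\Res^*+\Gamma\,(1+\Len^*),\label{eq:res}\\
\Len&\le\varepsilon\,\Res^*+\Gamma\,(1+\Len^*).\label{eq:len}
\end{align}
In the exact arithmetic model of Section \ref{sec:not}, the tracker stores at most $\Gamma n$ numbers and uses at most $\Gamma n$ operations per sample.
\end{theorem}

For example, let the samples lie within distance $\nu$ of a subspace that moves by at most $\delta$ per step. Then the mean prediction error is at most $(1+\varepsilon)\kappa\nu+\Gamma(\delta+1/T)$, however the samples are placed inside that subspace.

For $q+1\ge p(1+1/\varepsilon)$ we have $\kappa\le1+\varepsilon$. Proposition \ref{prop:lower} shows that a deterministic tracker needs a dimension of this order to reach such a leading factor. The exponent $c$ that comes out of our proof is large, and we have not tried to optimize it.

\subsection{The case $q=p$}
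Without spare dimensions, $\kappa=p+1$. In this case the tracker can be made to move by rank-one geodesics only.

\begin{corollary}\label{cor:rankone}
Let $1\le p<n$ and $T\ge 2$ be given, and let the samples be unit vectors. There is a deterministic tracker of dimension $p$ that obtains $\cS_t$ from $\cS_{t-1}$ by at most one rank-one geodesic update and has $a_t\in\cS_t$. For every reference,
\[
\Res\le\Len\le4(p+1)\Res^*+\Gamma\,(1+\Len^*).
\]
Here $\Gamma$ is polynomial in $p$ and $\log T$, and the storage and the work per sample are at most $\Gamma n$.
\end{corollary}

Theorem \ref{thm:elem} gives a much simpler randomized tracker for unit samples that stores nothing but its basis. Its constant does not involve $T$, but is exponential in $p$.

\subsection{Notation and preliminaries}\label{sec:not}
The Euclidean and the spectral norm are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. We use $|\tr A|\le\|A\|_*$ and $\|AB\|_*\le\|A\|_F\|B\|_F$. Operations are exact operations on real numbers. An SVD of a $(k\times k)$-matrix is counted as $\mathcal O(k^3)$ operations. Rounding errors are not considered.

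The Grassmann manifold of $p$-dimensional subspaces of $\R^n$ is $Gr(n,p)$. The sum $d$ of the principal angles is a metric on it \cite{QZL}. It lies between the Riemannian distance and $\sqrt p$ times that distance, so our results carry over to the Riemannian path length. Let $P,P'$ be the orthogonal projectors onto two subspaces at distance $d$, and let $U'$ be an orthonormal basis of the second. The singular values of $(I-P)U'$ are the sines of the principal angles, and
\[
\|P-P'\|\le d,\qquad\|P-P'\|_F\le\sqrt2\,d.
\]

Let $U^TU=I$, let $w\in\R^p$ and $z\perp\ran(U)$ be unit vectors, and let $0\le\varphi\le\pi/2$. The \emph{rank-one geodesic update} \cite{Zim}
\begin{equation}\label{eq:geo}
U_{new}=U+\bigl((\cos\varphi-1)Uw+\sin\varphi\,z\bigr)w^T
\end{equation}
moves $\ran(U)$ by the distance $\varphi$. Any two subspaces with just one nonzero principal angle are related in this way. In particular, a subspace $\cS$ can be made to contain a unit vector $a$ by an update with $\sin\varphi=\dist(a,\cS)$. We call this the \emph{greedy update}.

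We need the standard bound for projected gradient steps \cite{Zin}. Let $\mathcal C$ be a closed convex set of square matrices and $X_1\in\mathcal C$. Let $X_{j+1}$ be the Frobenius projection of $X_j+\frac{\varrho}{g\sqrt m}A_j^T$ onto $\mathcal C$, where $\|A_j\|_F\le g$. Then
\begin{equation}\label{eq:ogd}
\sum_{j=1}^m\tr\bigl((X-X_j)A_j\bigr)\le\varrho g\sqrt m\qquad\text{for all }X\in\mathcal C\text{ with }\|X-X_1\|_F\le\varrho.
\end{equation}

\section{Problem statement and review of the state of the art}
\paragraph{Objective}
We want to bound $\Res$ and $\Len$ by multiples of $\Res^*$ and $\Len^*$, without a term that grows like a power of $T$ and without keeping the stream in memory. The first quantity measures prediction quality. The second measures how far the basis, and hence any reduced model built on it, has to be turned.

\subsection*{Review: greedy rank-one adaptation}
The obvious method applies the greedy update to each sample. This is GROUSE \cite{BNR} with complete data and the greedy step size, which converges for random samples from a fixed subspace \cite{ZB}. It does not meet the objective, as the rotating lines of Friedman and Linial \cite{FL} show.

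Take $p=q=2$, $n=3$, $\vartheta=T^{-1/2}$ and $a_t=(\cos t\vartheta,\sin t\vartheta,0)^T$. The fixed reference $e_3^\perp$ has $\Res^*=\Len^*=0$. Start from the plane with normal $e_2+e_3$. The greedy update projects the normal onto $a_t^\perp$, so after $t$ steps the normal is proportional to
\[
e_3+(\cos\vartheta)^t(-\sin t\vartheta,\cos t\vartheta,0)^T .
\]
Since $(\cos\vartheta)^T\ge1/2$, every residual is at least $\sin\vartheta/\sqrt8$. Thus $\Res$ and $\Len$ are of order $\sqrt T$. The samples reveal the tilt of the plane only weakly, and a good tracker must accumulate this evidence.

There is also a limit that applies to all deterministic methods.

\begin{proposition}\label{prop:lower}
For every deterministic tracker of dimension $q<n$ and every $p\le q$, there are unit samples and a constant reference with $\Res=T$ and $\Res^*\le T/\sqrt\kappa$. Hence a bound $\Res\le(1+\varepsilon)\Res^*+o(T)$ for all streams requires $q+1\ge p/(2\varepsilon)$.
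\end{proposition}
\begin{proof}
Choose each $a_t$ orthogonal to $\cS_{t-1}$ inside a fixed subspace of dimension $q+1$. Let $\cV$ be spanned by $p$ leading eigenvectors of $\sum_ta_ta_t^T$. Then $\sum_t\dist(a_t,\cV)^2\le T/\kappa$, and the Cauchy--Schwarz inequality gives the first claim. Finally, $\sqrt\kappa\le1+\varepsilon$ implies $p/(q+1)\le1-(1+\varepsilon)^{-2}\le2\varepsilon$.
\end{proof}

\section{An elementary approach}\label{sec:elem}
Let $q=p$. We keep an \emph{ordered} orthonormal basis $u_1,\dots,u_p$, put each new sample in front, and remove a randomly chosen column. For a unit sample $a$, define
\[
c_i=u_i^Ta,\qquad r_i=a-\sum_{j<i}c_ju_j,\qquad\varrho_i=\|r_i\|,
\]
so that $1=\varrho_1\ge\dots\ge\varrho_{p+1}=\dist(a,\ran U)$ and $|c_i|\le\varrho_i$. Draw $k\in\{1,\dots,p\}$ with $\Pr(k\ge i)=\varrho_i$ for $i\le p$.

Let $O$ be the rotation in the plane of $u_k$ and $z=r_{k+1}/\varrho_{k+1}$ that takes $u_k$ to $\pm r_k/\varrho_k$ through an angle $\varphi\le\pi/2$. Thus $\sin\varphi=\varrho_{k+1}/\varrho_k$. If $\varrho_{k+1}=0$, take $O=I$. The new basis is
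\begin{equation}\label{eq:lru}
u_1'=a,\qquad u_j'=\frac{\varrho_ju_{j-1}-c_{j-1}r_j/\varrho_j}{\varrho_{j-1}}\quad(2\le j\le k),\qquad u_j'=Ou_j\quad(j>k).
\end{equation}
The first $k$ vectors arise from $u_1,\dots,u_{k-1},r_k/\varrho_k$ by a sweep of Givens rotations. So the new basis is orthonormal and spans $O\ran(U)$. The step costs $\mathcal O(np)$ operations. If the samples and the initial basis are coordinate vectors, it is the least-recently-used rule of paging \cite{ST}.

\begin{theorem}\label{thm:elem}
The tracker \eqref{eq:lru} moves by at most one rank-one geodesic update per sample. For every initial basis, every sequence of unit samples fixed in advance and every reference,
\[
\E\Res\le\tfrac12\,5^p\,(1+\Len^*+2\Res^*),\qquad\E\Len\le3p\,\E\Res .
\]
\end{theorem}
\begin{proof}
\emph{Path length.} For a unit vector $x\in\ran(U)$, the vector $(O-I)x$ lies in the plane of $u_k$ and $z$ and has norm at most $\sqrt2\sin\varphi$. The projector $I-UU^T$ annihilates $u_k$ and maps $z$ to $r_{p+1}/\varrho_{k+1}$. So at most one principal angle is nonzero. Its sine is at most $\sqrt2\varrho_{p+1}/\varrho_k$, and the angle is at most $3\varrho_{p+1}/\varrho_k$. Since $\Pr(k=i)\le\varrho_i$, we have $\E(1/\varrho_k)\le p$. This proves the second inequality.

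\emph{Residual.} Apply the greedy update to $\cV_t$ so that it contains $a_t$, and let $Q_t$ be the projector onto the complement of the result. Then $\sum_{t\ge2}\|Q_t-Q_{t-1}\|\le\Len^*+2\Res^*$. Fix one step, drop the index $t$, and put
\[
x_j=\|Qu_j\|,\qquad y_j=\varrho_jx_j,\qquad Y_j=\sum_{i<j}y_i .
\]
Because $Qa=0$, we have $\|Qr_j\|\le Y_j$. We claim that
\begin{equation}\label{eq:drift}
\E\|Qu_j'\|\le x_j-y_j+4Y_j .
\end{equation}
This is clear if $j=1$. It is also clear if $\varrho_j=0$, since then $u_j'=u_j$. In the remaining cases, the event $k\ge j$ has probability $\varrho_j$, and on it \eqref{eq:lru} gives $\varrho_j\|Qu_j'\|\le y_{j-1}+Y_j\le2Y_j$. For $k<j$,
\[
u_j'=u_j-\frac{c_j}{\varrho_{k+1}}\bigl(\pm\sin\varphi\,u_k+(1-\cos\varphi)z\bigr).
\]
With $1-\cos\varphi\le\sin^2\varphi$, this yields
\[
\|Qu_j'\|\le x_j+|c_j|\,\frac{y_k+Y_{k+1}}{\varrho_k^2}\le x_j+\frac{2\varrho_jY_j}{\varrho_k^2}.
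\]
Now $\sum_{k<j}(\varrho_k-\varrho_{k+1})/\varrho_k^2\le1/\varrho_j$, and \eqref{eq:drift} follows.

Consequently, the step lowers $\Psi=\sum_j5^{p-j}x_j$ by at least $Y_{p+1}$ in expectation. We have $0\le\Psi\le5^p/4$, and replacing $Q_{t-1}$ by $Q_t$ raises $\Psi$ by at most $(5^p/4)\|Q_t-Q_{t-1}\|$.

It remains to see that $\varrho_{p+1}\le2Y_{p+1}$. Assume $\varrho_{p+1}>0$. The $p+1$ vectors $u_1,\dots,u_p,r_{p+1}/\varrho_{p+1}$ are orthonormal and $I-Q$ has rank $p$. So the squared norms of their images under $Q$ sum to at least $1$, and hence so do the norms. This gives $\varrho_{p+1}\le\varrho_{p+1}\sum_jx_j+\|Qr_{p+1}\|\le2Y_{p+1}$. Summation over $t$ completes the proof.
\end{proof}

The factor $5^p$ arises because each column passes its error on to the later ones with a constant amplification. The next section uses a hierarchy in which the loss per level is arbitrarily close to one.

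\section{General worst-case subspace tracking}\label{sec:main}
We first track a matrix $Z\in\R^{n\times n}$ of low rank, called the \emph{center}, for which $(I-Z)a_t$ is small. The center is turned into a subspace at the end.

The stream is cut into pieces on which the center has incurred a prescribed total residual $\mu$. Each piece is summarized by one matrix, a \emph{certificate}. It shows that every reference either pays about $\mu$ on this piece as well, or is displaced from the center in a known direction. Then $N$ certificates are merged into one of value almost $N\mu$. Two features keep the losses from compounding over the logarithmically many levels: only a small fraction of the value is lost in a merger, and the norm of the certificate does not grow.

\subsection*{Parameters and certificates}
Call a quantity \emph{polynomial} if it is bounded by a fixed power of $2q\log_2(T)/\varepsilon$. Put
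\[
\mu_*=40q/\varepsilon,\qquad h=\lceil\log_2(T\mu_*)\rceil,\qquad\gamma=\varepsilon/(100h).
\]
Let $N$ be the least positive integer with $N\ge\Lambda^2/\gamma^5$, where $\Lambda=32p\ln(N+1)$, and put
\[
b=2N^3\mu_*/\gamma^2,\qquad r=4p+\lceil36p^2/\gamma^2\rceil,\qquad J=\lceil pb^2/(\gamma\mu_*)^2\rceil .
\]
The values of the levels are $\mu_h=\mu_*$ and $\mu_{\ell-1}=\mu_\ell/((1-8\gamma)N)$ for $1\le\ell\le h$. Then $\mu_{\ell-1}\le\mu_\ell/2$ and $\mu_0\le1/T$. The numbers $\mu_*,h,1/\gamma,N,b,r,J$ and $\log(1/\mu_0)$ are all polynomial.

Let $\cB=\{C\in\R^{n\times n}:\|C\|_*\le p\}$. This set contains all orthogonal projectors of rank $p$. Call $Z$ \emph{admissible} if its Frobenius distance from $\cB$ is at most $1/4$. For such a matrix, $\sigma_{4p+1}(Z)\le1/2$, so $I-Z$ has at most $4p$ singular values below $1/2$. Hence there is an orthogonal projector $\Pi_Z$ of rank at least $n-4p$ with $\Pi_Z\preceq4(I-Z)^T(I-Z)$. It follows that, for every $M$,
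\begin{equation}\label{eq:tail}
\|\Pi_ZM\|_*\le2\|(I-Z)M\|_* .
\end{equation}

\begin{definition}\label{def:cert}
A \emph{certificate of value $\mu$ at $Z$} is a matrix $M\in\R^{n\times n}$ with
\[
\|M\|_F\le b,\qquad\rank M\le r,\qquad\|(I-Z)M\|_*\le2\mu .
\]
For any $M,Z,\mu$ we write
\[
f_{M,Z,\mu}(X)=\max\bigl\{\mu+\tr((Z-X)M),\ \|(I-X)M\|_*\bigr\}.
\]
\end{definition}

For a certificate, this function is nonnegative, convex and $b$-Lipschitz in the Frobenius norm. We will arrange that its value at the projector of a reference is a lower bound for what this reference pays.

\subsection*{Merging certificates}
Fix $1\le\ell\le h$ and an admissible $Z$. Write $\mu=\mu_{\ell-1}$, $R=N\mu$ and $\eta=R/\gamma^2$. Note that $R\le2\mu_\ell$, and so $b\ge N^3\eta$.

Start with $Z_1=Z$ and $G_0=b^2I$. For $k=1,\dots,N$, receive an arbitrary certificate $M_k$ of value $\mu$ at $Z_k$, and set
\begin{equation}\label{eq:learn}
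s_k=\|G_{k-1}^{-1/2}M_k\|_F,\qquad G_k=G_{k-1}+\frac{M_kM_k^T}{s_k},\qquad Z_{k+1}=Z_k+\eta_kM_k^TG_k^{-1}.
\end{equation}
Here $\eta_k=\eta$ if $s_k\le\gamma^4/\Lambda$, and $\eta_k=0$ otherwise. Terms with denominator $s_k=0$ are read as zero. Since $G_k\succeq b^2I$,
\begin{equation}\label{eq:step}
s_k\le1,\qquad\|Z_{k+1}-Z_k\|_F\le\eta/b .
\end{equation}
Put $f=\sum_{k=1}^Nf_{M_k,Z_k,\mu}$.

\begin{lemma}\label{lem:sens}
We have $\sum_ks_k\le\Lambda$.
\end{lemma}
\begin{proof}
The matrix $G_{k-1}^{-1/2}(G_k-G_{k-1})G_{k-1}^{-1/2}$ is positive semidefinite with trace $s_k\le1$. Hence $\det G_k/\det G_{k-1}\ge1+s_k\ge e^{s_k/2}$, and
\[
\sum_ks_k\le2\ln\det(G_N/b^2).
\]

Let $x=\|G_N\|^{1/2}$. Then $\|M_k\|_F\le xs_k$. Thus $x^2\le b^2+Nbx$, which gives $x\le(N+1)b$. By \eqref{eq:step},
\[
\|(I-Z)M_k\|_*\le2\mu+b\|Z_k-Z\|_F\le N\eta .
\]
For $H=G_N-b^2I$, inequality \eqref{eq:tail} now yields
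\[
\tr(\Pi_ZH)=\sum_k\frac{\|\Pi_ZM_k\|_F^2}{s_k}\le x\sum_k\|\Pi_ZM_k\|_F\le2(N+1)N^2\eta b\le4b^2 .
\]
So the eigenvalues of $H$ other than the $4p$ largest sum to at most $4b^2$. Therefore $\ln\det(G_N/b^2)\le8p\ln(N+1)+4\le\Lambda/2$.
\end{proof}

The next lemma is the main step. It says that no fixed matrix near $Z$ does noticeably better than the moving centers.

\begin{lemma}\label{lem:regret}
If $\|X-Z\|_F\le R/b$, then $f(X)\ge(1-6\gamma)R$.
\end{lemma}
\begin{proof}
We may assume $f(X)\le R$. Put $D_k=X-Z_k$. From $D_kM_k=(I-Z_k)M_k-(I-X)M_k$, we obtain
\begin{equation}\label{eq:l1}
\sum_k\|D_kM_k\|_*\le2N\mu+f(X)\le3R .
\end{equation}

Let $\Phi_k=\tr(D_{k+1}G_kD_{k+1}^T)$ and $x=\max_{0\le k\le N}\Phi_k^{1/2}$. Then $\Phi_0\le R^2$ and $\|D_kM_k\|_F\le\Phi_{k-1}^{1/2}s_k\le xs_k$. Expanding \eqref{eq:learn} gives
\begin{align*}
\Phi_k&=\Phi_{k-1}+\frac{\|D_kM_k\|_F^2}{s_k}-2\eta_k\tr(D_kM_k)+\eta_k^2\tr(M_k^TG_k^{-1}M_k)\\
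&\le\Phi_{k-1}+x\|D_kM_k\|_*-2\eta_k\tr(D_kM_k)+\eta_k^2s_k^2 .
\end{align*}
By Lemma \ref{lem:sens}, $\sum_k\eta_k^2s_k^2\le\eta^2\gamma^4=R^2$. Together with \eqref{eq:l1}, this shows for every $m\le N$ that
\begin{equation}\label{eq:Phi}
\Phi_m\le2R^2+3Rx-2\sum_{k\le m}\eta_k\tr(D_kM_k).
\end{equation}

We use \eqref{eq:Phi} twice. First, by \eqref{eq:l1}, it implies $x^2\le2R^2+3Rx+6R^2/\gamma^2$. Since $\gamma\le1/100$, we get $x\le3R/\gamma$.

Second, let $\mathcal G=\{k:\eta_k=\eta\}$. Taking $m=N$ and using $\Phi_N\ge0$,
\[
\sum_{k\in\mathcal G}\tr(D_kM_k)\le\frac{2R^2+9R^2/\gamma}{2\eta}\le5\gamma R .
\]
By Lemma \ref{lem:sens}, at most $\Lambda^2/\gamma^4\le\gamma N$ indices lie outside $\mathcal G$. All summands of $f$ are nonnegative, so
\[
f(X)\ge\sum_{k\in\mathcal G}\bigl(\mu-\tr(D_kM_k)\bigr)\ge(1-\gamma)R-5\gamma R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:merge}
From the $M_k$ and $Z_k$ one can compute a certificate $M$ of value $\mu_\ell=(1-8\gamma)R$ at $Z$ such that $f_{M,Z,\mu_\ell}(P)\le f(P)$ for every orthogonal projector $P$ of rank $p$.
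\end{lemma}
\begin{proof}
We use that $\|B\|_*=\max_{\|O\|\le1}\tr(BO)$, where a maximizer is obtained from an SVD of $B$.

\emph{Step 1: one affine minorant.} At any point $X'$, the $k$-th summand of $f$ has a subgradient $-(M_kO_k)^T$ with $\|O_k\|\le1$. Here $O_k=I$ if the first entry of the maximum is active, and otherwise $O_k$ is the maximizer for $B=(I-X')M_k$. So $A'=\sum_kM_kO_k$ satisfies $\|A'\|_F\le Nb$ and, for all $X$,
\begin{equation}\label{eq:minor}
f(X')-\tr((X-X')A')\le f(X),\qquad\|(I-X)A'\|_*\le f(X).
\end{equation}

Perform $m=\lceil N^2/\gamma^2\rceil$ projected gradient steps on the ball $\|X-Z\|_F\le R/b$. Start at $X_1=Z$, and use as $A_j$ the matrix $A'$ belonging to $X'=X_j$. Write the average of the $m$ affine functions in \eqref{eq:minor} as $v+\tr((Z-X)A)$, where $A$ is the average of the $A_j$. By \eqref{eq:minor}, $f_{A,Z,v}\le f$ everywhere.

By Lemma \ref{lem:regret} and \eqref{eq:ogd}, the averaged affine function is at least $v_0:=(1-7\gamma)R$ on the ball. That is,
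\[
v-(R/b)\|A\|_F\ge v_0 .
\]
Replace $A$ by $(v_0/v)A$. Since $f\ge0$ and $v_0/v\le1$, we now have
\begin{equation}\label{eq:inv}
\|A\|_F\le b,\qquad f_{A,Z,v_0}\le f .
\end{equation}

\emph{Step 2: the residual at $Z$.} If $\sigma=\|(I-Z)A\|_*$ exceeds $v_0$, choose $O$ with $\|O\|\le1$ and $\tr((I-Z)AO)=\sigma$, and replace $A$ by $(v_0/\sigma)AO$. This increases neither $\|A\|_F$ nor any $\|(I-X)A\|_*$. For the new matrix,
\[
v_0+\tr((Z-X)A)=\tr((I-X)A)\le\|(I-X)A\|_* ,
\]
so \eqref{eq:inv} is preserved. In either case we end up with $\|(I-Z)A\|_*\le v_0\le2\mu_\ell$.

\emph{Step 3: the rank.} Let $M$ be the SVD of $A$ truncated to rank $r$. It equals $A$ times an orthogonal projector. So $M$ is a certificate of value $\mu_\ell$ at $Z$, and $\|(I-P)M\|_*\le f(P)$.

By \eqref{eq:tail}, $A$ is within nuclear distance $2R$ of a matrix of rank at most $4p$. Hence $\sum_{i>4p}\sigma_i(A)\le2R$, and
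\[
\|A-M\|_F\le\frac{2R}{\sqrt{r-4p}}\le\frac{\gamma R}{3p}.
\]
As $\|Z-P\|_F\le3p$, we conclude that $\mu_\ell+\tr((Z-P)M)\le v_0+\tr((Z-P)A)\le f(P)$.
\end{proof}

\subsection*{From matrices to subspaces}
Put $\zeta=4h/N^2$. Since $\kappa\le2p$, $h\le1/\gamma$ and $N\ge400p^2/\gamma^5$, we have $\kappa\zeta\le\gamma$. Let $\kappa'=\kappa/(1-\gamma)$.

For $C\in\cB$, choose $q$ leading right singular vectors of $C$, and let $\Pi$ be the projector onto the orthogonal complement of their span. Define
\[
\cS(C,Z)=\ker\bigl(\Pi(I-Z)\bigr).
\]

\begin{lemma}\label{lem:round}
Let $\|Z-C\|_F\le\zeta$ and $\|Z'-C\|_F\le\zeta$. Then $\cS(C,Z)\in Gr(n,q)$, and
\[
\dist(a,\cS(C,Z))\le\kappa'\|(I-Z)a\|,\qquad d(\cS(C,Z),\cS(C,Z'))\le\tfrac\pi2\sqrt q\,\kappa'\|Z-Z'\|_F .
\]
\end{lemma}
\begin{proof}
We have $\|Z\Pi\|\le p/(q+1)+\zeta\le1-1/\kappa'$. So $\Pi(I-Z)$ maps $\ran(\Pi)$ onto itself, with an inverse of norm at most $\kappa'$. Hence its kernel has dimension $q$.

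Given $a$, choose $x\in\ran(\Pi)$ with $\Pi(I-Z)x=\Pi(I-Z)a$. Then $a-x\in\cS(C,Z)$ and $\|x\|\le\kappa'\|\Pi(I-Z)a\|$, which proves the first inequality. For $a\in\cS(C,Z')$, we have $\Pi(I-Z)a=\Pi(Z'-Z)a$. Applying this to an orthonormal basis shows that the vector of sines of the principal angles has norm at most $\kappa'\|Z-Z'\|_F$. The second inequality follows.
\end{proof}

\subsection*{The tracker}
The tracker holds a matrix $C\in\cB$, the current sample $a$, and the unused weight $\theta\in[0,1]$ of this sample. Initially $a=0$ and $\theta=0$. The following recursive procedure returns a certificate of value $\mu_\ell$ at $Z$. The \emph{current center} is the argument $Z$ of the call that was started last.

\medskip
\noindent\textbf{Procedure} $\mathrm{Cert}(\ell,Z)$.
\begin{enumerate}
\item If $\ell=0$, repeat the following as long as $\theta\|(I-Z)a\|<\mu_0$: output $\cS(C,Z)$, read the next sample into $a$, and set $\theta=1$.
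\item Let $\rho=\|(I-Z)a\|$. If $\theta\rho\ge\mu_\ell$, take a \emph{piece} of weight $\theta'=\mu_\ell/\rho$ and value $\mu_\ell$ from the sample. That is, decrease $\theta$ by $\theta'$ and return $M=\theta'ae^T$, where $e=(I-Z)a/\rho$.
\item Otherwise $\ell\ge1$, and the call is \emph{long}. Run \eqref{eq:learn} with $M_k=\mathrm{Cert}(\ell-1,Z_k)$, and return the certificate of Lemma \ref{lem:merge}.
\end{enumerate}

\noindent\textbf{Main loop.} Work in \emph{phases}. At the start of a phase, set $C=0$. Then repeat $J$ times: compute $M=\mathrm{Cert}(h,C)$ and replace $C$ by the Frobenius projection of $C+\frac{\sqrt p}{b\sqrt J}M^T$ onto $\cB$. Stop once $\cS_T$ has been output.

\medskip
Fix a reference with projectors $P_t$. Consider a completed call or phase whose pieces come from the samples with indices $t^-$ to $t^+$, and define
\[
\nu=\sum_{\text{pieces}}\theta'\,\|(I-P_t)a_t\|,\qquad\delta=\sum_{t^-<t\le t^+}\|P_t-P_{t-1}\|_F .
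\]
The values of $\nu$ of consecutive calls or phases add up. Their values of $\delta$ sum to at most that of their union. For the whole stream, $\nu\le\Res^*$ and $\delta\le\sqrt2\Len^*$. Put $\omega=2/(N^2\mu_*)$.

\begin{lemma}\label{lem:valid}
Let $Z$ have Frobenius distance at most $1/4-2\omega\mu_\ell$ from $\cB$. All centers used by $\mathrm{Cert}(\ell,Z)$ are within $2\omega\mu_\ell$ of $Z$. If the call is completed, it returns a certificate $M$ of value $\mu_\ell$ at $Z$, and
\begin{equation}\label{eq:valid}
f_{M,Z,\mu_\ell}(P_\tau)\le\nu+\ell Nb\,\delta\qquad(t^-\le\tau\le t^+).
\end{equation}
\end{lemma}
\begin{proof}
A matrix returned in step 2 has rank one, $\|M\|_F\le1$ and $\|(I-Z)M\|_*=\mu_\ell$. Moreover,
\[
\mu_\ell+\tr((Z-P_t)M)=\theta'e^T(I-P_t)a_t,\qquad\|(I-P_t)M\|_*=\theta'\|(I-P_t)a_t\| .
\]
Both are at most $\nu$. This settles all calls that are not long, including the case $\ell=0$.

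For a long call we use induction on $\ell$ and, within the call, on $k$. By \eqref{eq:step}, the path $Z_1,Z_2,\dots$ has length at most
\begin{equation}\label{eq:own}
N\eta/b\le\omega\mu_\ell/2 .
\end{equation}
Since $\mu_{\ell-1}\le\mu_\ell/2$, each subcall satisfies the hypothesis of the lemma, and all its centers are within $2\omega\mu_\ell$ of $Z$.

Now apply \eqref{eq:valid} to each subcall, at a time in its own interval. Changing that time to $\tau$ costs at most $b\delta$ per subcall, by the Lipschitz bound. Thus $f(P_\tau)\le\nu+(\ell-1)Nb\delta+Nb\delta$, and Lemma \ref{lem:merge} gives the claim.
\end{proof}

The lemma applies to all calls of the main loop, because $2\omega\mu_*=4/N^2\le1/4$.

\begin{proof}[Proof of \eqref{eq:res} and \eqref{eq:len}]
Let $K$ be the number of calls started by the main loop.

\emph{The reference pays for the calls.} Consider a completed phase with centers $C_j$ and certificates $M_j$, and fix a time $\tau$ in it. Lemma \ref{lem:valid} and the Lipschitz bound give
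\[
J\mu_*-\sum_{j=1}^J\tr((P_\tau-C_j)M_j)\le\nu+(hN+J)b\,\delta .
\]
By \eqref{eq:ogd}, the sum on the left is at most $b\sqrt{pJ}\le\gamma J\mu_*$. At most $J$ calls belong to the unfinished phase. Summation over the completed phases yields
\begin{equation}\label{eq:K}
K\mu_*\le\frac{\Res^*+\sqrt2\,(hN+J)b\,\Len^*}{1-\gamma}+J\mu_* .
\end{equation}

\emph{One call of the main loop.} Put $\bar\mu=(1-8\gamma)^{-h}\mu_*\le(1+\varepsilon/10)\mu_*$. A call of the main loop, whether completed or not, contains at most $N^{h-\ell}$ calls of level $\ell$, and $N^{h-\ell}\mu_\ell\le\bar\mu$. By induction, a call of level $\ell$ takes pieces of total value at most $N^\ell\mu_0$. So the call of the main loop takes pieces of total value at most $N^h\mu_0=\bar\mu$.

For the accounting, let the center return to $Z$ at the end of each call $\mathrm{Cert}(\ell,Z)$. This can only lengthen its path. By \eqref{eq:own}, a long call of level $\ell$ then contributes at most $\omega\mu_\ell$, not counting its subcalls. Hence, within one call of the main loop, the center travels a distance of at most $h\omega\bar\mu\le\zeta$. In particular, Lemma \ref{lem:round} applies throughout.

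\emph{Path length.} Within one call of the main loop, the subspace travels at most $\frac\pi2\sqrt q\,\kappa'\zeta\le\pi q/8$. A change of $C$ moves it by at most $\pi q/2$. Therefore
\[
\Len\le2qK=\tfrac{\varepsilon}{20}K\mu_* ,
\]
and \eqref{eq:K} proves \eqref{eq:len}.

\emph{Residual.} Let $Z^{(t)}$ be the center when $a_t$ is read. Let $m_t$ be the distance that the center travels while $a_t$ is the current sample. The unit weight of $a_t$ is split into pieces and a discarded remainder. By step 1, the weighted residual of the remainder is below $\mu_0$. Since $\|a_t\|\le1$, the residual of $a_t$ at any of the centers involved is at least $\|(I-Z^{(t)})a_t\|-m_t$. Hence
\[
\|(I-Z^{(t)})a_t\|\le(\text{total value of the pieces of }a_t)+\mu_0+m_t .
\]
A change of $C$ has norm at most $2p$, so $\sum_tm_t\le K(\zeta+2p)\le3pK$. Lemma \ref{lem:round} gives
\[
\Res\le\kappa'\bigl(K(\bar\mu+3p)+1\bigr)\le\kappa'\bigl((1+\varepsilon/5)K\mu_*+1\bigr).
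\]
Insert \eqref{eq:K}. Since $(1+\varepsilon/5)/(1-\gamma)^2\le1+\varepsilon$, we obtain \eqref{eq:res} with a polynomial $\Gamma$.
\end{proof}

\subsection*{Computational complexity}
All matrices are kept in factored form. Projection onto $\cB$ only shrinks singular values, so $\rank C\le Jr$. Every center is $C$ plus at most $hN$ matrices of rank at most $r$. The matrices $G_k-b^2I$ have rank at most $Nr$, as have the matrices $A_j$ and $X_j-Z$ in Lemma \ref{lem:merge}. At most $h+1$ calls are open at any time, and each holds at most $N$ certificates. So the storage is $n$ times a polynomial.

Products, SVDs and solves with the identity plus a low-rank matrix reduce, after an orthogonalization of the factors, to problems of polynomial size. The same holds for computing an orthonormal basis of $\cS(C,Z)$ by the solves in Lemma \ref{lem:round}. Hence a call, without its subcalls, costs $n$ times a polynomial, and so does each output.

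It remains to count the calls that are active while one sample is current. We always have $\rho\le3p<\mu_*$, so the calls of the main loop are long. Every other call is one of the $N$ subcalls of a long call. It therefore suffices to count long calls.

On each level, at most two of them extend beyond the current sample. Consider one that begins and ends during the sample, and let $\theta_0$ be the unused weight at its start. Because the call is long, $\theta_0\|(I-Z)a\|<\mu_\ell$. By Lemma \ref{lem:valid}, $\theta_0\rho\le(1+2\omega)\mu_\ell\le2\mu_\ell$ at all of its centers. By induction, a completed call of level $\ell$ takes pieces of total value at least $\mu_\ell$. So this call uses at least half of the weight $\theta_0$. It also needs $\theta_0\ge\mu_0/(3p)$ to take any piece. Thus each level has at most $3+\log_2(3p/\mu_0)$ long calls per sample. This completes the proof of Theorem \ref{thm:main}.

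\subsection*{One rank-one geodesic per sample}
The following lemma, proved in the appendix, allows all other movement to be postponed at no cost.

\begin{lemma}\label{lem:lazy}
Let $\cW,\cV\in Gr(n,p)$ and $a\in\cV$. In $\mathcal O(np^2)$ operations one can find $\cW'\ni a$, obtained from $\cW$ by at most one update \eqref{eq:geo}, such that
\[
d(\cW,\cW')+d(\cW',\cV)\le d(\cW,\cV).
\]
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:rankone}]
Run the tracker of Theorem \ref{thm:main} in the background, with $q=p$ and $\varepsilon=1/10$. In this proof, $\cS_t$, $\Res$ and $\Len$ refer to it. Let $\hat\cS_t$ be the greedy update of $\cS_{t-1}$ by $a_t$, and put $\hat\cS_0=\cW_0=\cS_0$. Then
\[
\sum_td(\hat\cS_{t-1},\hat\cS_t)\le\Len+\pi\Res .
\]
Obtain $\cW_t$ by applying Lemma \ref{lem:lazy} to $\cW_{t-1}$, $\hat\cS_t$ and $a_t$. The triangle inequality gives
\[
d(\cW_{t-1},\cW_t)+d(\cW_t,\hat\cS_t)\le d(\cW_{t-1},\hat\cS_{t-1})+d(\hat\cS_{t-1},\hat\cS_t).
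\]
By telescoping, the path $(\cW_t)$ has length at most $\Len+\pi\Res$. Now apply \eqref{eq:res} and \eqref{eq:len}, and note that $1.1\pi(p+1)+0.1\le4(p+1)$. Finally, $a_t\in\cW_t$ implies $\dist(a_t,\cW_{t-1})\le d(\cW_{t-1},\cW_t)$.
\end{proof}

\section{Relation to existing work}
\paragraph{Provable subspace tracking}
The analysis of GROUSE in \cite{ZB} concerns random samples from a fixed subspace. The guarantees of \cite{NV} use a stochastic model for the coefficients and a model for the changes of the subspace; they also cover sparse outliers, which we do not treat. The closest deterministic result known to us is that of Sasfi, Padoan, Markovsky and D\"orfler \cite{SPMD}. It assumes bounded noise and drift, a suitable initial estimate, and a lower bound on the $p$-th singular value of the signal in each data window. Its conclusion is a bound on the distance to the true subspace. Without excitation this distance cannot be controlled, since some directions may never be observed. Theorem \ref{thm:main} shows that the residual and the path length can still be controlled.

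\paragraph{Online PCA and sketching}
Online PCA \cite{WK}, including the recent work on linear memory \cite{OPCA}, bounds the regret in the squared residual. Frequent Directions \cite{GLPW} approximates the data seen so far and has a factor of the same form as $\kappa$. Consistent low-rank approximation \cite{WZ} keeps a near-optimal subspace for the current data matrix while limiting the changes of that subspace. In contrast, we compare unsquared prediction errors with those of a moving subspace, and we bound the first power of the distance traveled. This matters for slow drift: with exact samples and drift $\delta\ge1/T$ per step, \eqref{eq:res} gives a mean error that is linear in $\delta$.

\paragraph{Paging and convex body chasing}
Comparison with a moving offline solution, possibly of smaller capacity, goes back to Sleator and Tarjan \cite{ST}. Its geometric form is convex body chasing \cite{FL}. There, the algorithms of \cite{AGGT,Sel} have a competitive ratio linear in the dimension, and they are defined through the work function of the request history. In a chart of $Gr(n,p)$, that dimension is $p(n-p)$. The dimension reduction of \cite{AGG} applies to requests of low dimension, whereas the subspaces containing a given vector form a set of dimension $(p-1)(n-p)$. We know of no earlier tracker that satisfies \eqref{eq:res} and \eqref{eq:len} with storage polylogarithmic in $T$.

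\paragraph{Origin of the tools}
Replacing projectors by a convex set of matrices in a sum of unsquared residuals is the idea of \cite{LMTZ}. The hierarchy follows the merge-and-reduce pattern of \cite{BS}. The iteration \eqref{eq:learn} combines the online Newton step \cite{HAK} with weights in the style of online $\ell_1$ Lewis weights \cite{CP,WY}. What is specific to this work is the certificate of Definition \ref{def:cert} and its nearly lossless merger. The matrix $D_0$ in the appendix is a Wedderburn rank reduction step, which \cite{Zim} discusses in connection with deflation.

\paragraph{What is not settled}
For deterministic trackers, we only locate the best leading factor between $\sqrt\kappa$ and $\kappa$. We also do not know whether a tracker with small storage can have a constant that is both polynomial in $p$ and independent of $T$. Theorems \ref{thm:main} and \ref{thm:elem} each provide one of these two properties.

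\appendix
\section{Proof of Lemma \ref{lem:lazy}}
If $a\in\cW$, take $\cW'=\cW$. Otherwise, choose principal vectors $u_i\in\cW$ and $v_i=\cos\theta_i\,u_i+\sin\theta_i\,z_i\in\cV$. The $z_i$ are needed only for $\theta_i>0$; they are orthonormal and orthogonal to $\cW$. Write $a=\sum_ic_iv_i$, and put
\[
\Theta=\operatorname{diag}(\theta_i),\qquad x=\cos(\Theta)c,\qquad y=\sin(\Theta)c\ne0 .
\]
Let $\cW'$ be given by \eqref{eq:geo} with $U=(u_1,\dots,u_p)$ and
\[
w=\frac{y}{\|y\|},\qquad z=\frac{\sum_iy_iz_i}{\|y\|},\qquad\cot\varphi=\frac{y^Tx}{\|y\|^2}\ge0 .
\]
These data depend continuously on the nonzero angles when $u_i$, $z_i$ and $c$ are held fixed. So it suffices to prove the assertions when all $\theta_i<\pi/2$.

For a symmetric matrix $D$ supported on the indices with $\theta_i>0$, let
\[
\mathcal G(D)=\Bigl\{\sum_i\xi_iu_i+\sum_i(D\xi)_iz_i:\ \xi\in\R^p\Bigr\}.
\]
Then $\cV=\mathcal G(D_1)$ and $\cW'=\mathcal G(D_0)$, where
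\[
D_1=\tan\Theta,\qquad D_0=\frac{yy^T}{y^Tx}=\frac{D_1xx^TD_1}{x^TD_1x}.
\]
Since $D_0x=y$, we have $a\in\cW'$. By the Cauchy--Schwarz inequality, $D_0\preceq D_1$.

The sines of the principal angles between $\mathcal G(D)$ and $\mathcal G(D')$ are the singular values of
\[
(I+D^2)^{-1/2}(D'-D)(I+D'^2)^{-1/2}.
\]
Along $D_s=D_0+s(D_1-D_0)$, the derivative $D_1-D_0$ is positive semidefinite. So the speed of $\mathcal G(D_s)$ in the metric $d$ equals
\[
\tr\bigl((I+D_s^2)^{-1}(D_1-D_0)\bigr)=\frac{\mathrm d}{\mathrm ds}\tr\arctan D_s .
\]
Integration gives
\[
d(\cW',\cV)\le\tr\arctan D_1-\tr\arctan D_0=d(\cW,\cV)-\varphi ,
\]
and $\varphi=d(\cW,\cW')$. The cost is that of computing the principal vectors. \qed

\begin{thebibliography}{99}
\bibitem{AGG} C.~J. Argue, A.~Gupta and G.~Guruganesh, \emph{Dimension-free bounds for chasing convex functions}, arXiv:2005.14058, 2020.
\bibitem{AGGT} C.~J. Argue, A.~Gupta, G.~Guruganesh and Z.~Tang, \emph{Chasing convex bodies with linear competitive ratio}, arXiv:1905.11877, 2019.
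\bibitem{BNR} L.~Balzano, R.~Nowak and B.~Recht, \emph{Online identification and tracking of subspaces from highly incomplete information}, arXiv:1006.4046, 2010.
\bibitem{BS} J.~L. Bentley and J.~B. Saxe, \emph{Decomposable searching problems I: Static-to-dynamic transformation}, J. Algorithms, 1 (1980).
\bibitem{Brand} M.~Brand, \emph{Fast low-rank modifications of the thin singular value decomposition}, Linear Algebra Appl., 415 (2006).
\bibitem{BN} J.~R. Bunch and C.~P. Nielsen, \emph{Updating the singular value decomposition}, Numer. Math., 31 (1978).
\bibitem{CP} M.~B. Cohen and R.~Peng, \emph{$\ell_p$ row sampling by Lewis weights}, Proc. STOC, 2015.
\bibitem{CG} P.~Comon and G.~H. Golub, \emph{Tracking a few extreme singular values and vectors in signal processing}, Proc. IEEE, 78 (1990).
\bibitem{FL} J.~Friedman and N.~Linial, \emph{On convex body chasing}, Discrete Comput. Geom., 9 (1993).
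\bibitem{GLPW} M.~Ghashami, E.~Liberty, J.~M. Phillips and D.~P. Woodruff, \emph{Frequent Directions: Simple and deterministic matrix sketching}, SIAM J. Comput., 45 (2016).
\bibitem{HAK} E.~Hazan, A.~Agarwal and S.~Kale, \emph{Logarithmic regret algorithms for online convex optimization}, Mach. Learn., 69 (2007).
\bibitem{LMTZ} G.~Lerman, M.~B. McCoy, J.~A. Tropp and T.~Zhang, \emph{Robust computation of linear models by convex relaxation}, Found. Comput. Math., 15 (2015).
\bibitem{NV} P.~Narayanamurthy and N.~Vaswani, \emph{Nearly optimal robust subspace tracking}, arXiv:1712.06061, 2017.
\bibitem{OPCA} \emph{Nearly optimal online PCA with linear memory}, arXiv:2612.21107, 2026.
\bibitem{QZL} L.~Qiu, Y.~Zhang and C.-K. Li, \emph{Unitarily invariant metrics on the Grassmann space}, SIAM J. Matrix Anal. Appl., 27 (2005).
\bibitem{SPMD} A.~Sasfi, A.~Padoan, I.~Markovsky and F.~D\"orfler, \emph{GREAT: Grassmannian recursive algorithm for tracking \& online system identification}, arXiv:2412.09052, 2024.
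\bibitem{Sel} M.~Sellke, \emph{Chasing convex bodies optimally}, arXiv:1905.11968, 2019.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan, \emph{Amortized efficiency of list update and paging rules}, Comm. ACM, 28 (1985).
\bibitem{WK} M.~K. Warmuth and D.~Kuzmin, \emph{Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension}, J. Mach. Learn. Res., 9 (2008).
\bibitem{WY} D.~P. Woodruff and T.~Yasuda, \emph{Online Lewis weight sampling}, Proc. SODA, 2023.
\bibitem{WZ} D.~P. Woodruff and S.~Zhou, \emph{Consistent low-rank approximation}, arXiv:2603.02148, 2026.
\bibitem{ZB} D.~Zhang and L.~Balzano, \emph{Global convergence of a Grassmannian gradient descent algorithm for subspace estimation}, Proc. AISTATS, 2016.
\bibitem{Zim} R.~Zimmermann, \emph{A geometric note on subspace updates and orthogonal matrix decompositions under rank-one modifications}, arXiv:1711.08235, 2017.
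\bibitem{Zin} M.~Zinkevich, \emph{Online convex programming and generalized infinitesimal gradient ascent}, Proc. ICML, 2003.
\end{thebibliography}

\end{document}
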